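# Finite Element Operator Networks for Burgers' Equation: An Exponential Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite element operator network (FEONet) learns the solutions of a parametric PDE by minimizing the squared Galerkin residual. Its convergence has been proved for linear equations, and it has been applied successfully to the steady Burgers' equation. We determine how far the theory extends to this nonlinear problem, with small viscosity $\varepsilon$ and linear elements on a uniform one-dimensional mesh of size $h\le c\varepsilon$. A vanishing loss still implies convergence, but the required width can be exponential. For the forcing $-\omega\sin\pi x$, with $\omega$ uniform on $[1,2]$, two-layer ReLU networks of width $n$ can approximate the Galerkin solution to accuracy $C/n$, uniformly in $\varepsilon$ and $h$. Nevertheless, for $n_0\le n\le e^{c/\varepsilon}$, every minimizer of the unpreconditioned population loss has relative $L^2$ error at least $1.4$, which is worse than predicting zero. Width $e^{C/\varepsilon}$ suffices, so the threshold is $\exp(\Theta(1/\varepsilon))$. The same error occurs, once $\varepsilon$ is small enough, for every fixed, sufficiently wide, fully connected ReLU or swish architecture with an affine output layer.

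## 1. Introduction

Many applications require a partial differential equation (PDE) to be solved for a large number of different data. The finite element method does this reliably, but each new instance needs a new solve, which is iterative when the equation is nonlinear. Operator networks replace these solves by one trained map from data to solutions.

The FEONet of Lee, Ko and Hong [1] trains such a map without precomputed solutions. A network predicts the finite element coefficients, and the loss is the squared Euclidean norm of the Galerkin residual. For linear self-adjoint equations on a fixed mesh, [1] proves that minimizers converge to the finite element solution as the network and the number of samples grow. Hong, Ko and Lee [2] treat general linear elliptic equations and prove a Céa-type estimate whose constant is a power of the condition number. Later work has addressed sparse architectures [3], preconditioned training [4], and residual losses that are equivalent to the error for nonlinear equations [5].

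The method in [1] is formulated for equations with a nonlinear term and a possibly small diffusion parameter. Its nonlinear benchmark is the steady Burgers' equation with random sinusoidal forcing, which the analysis in [1, 2] does not cover. In this paper we ask whether a minimizer of the loss for this benchmark is comparable to the best network of the same size.

It is not, even for a single sine mode with random amplitude on a mesh that resolves the viscous scale. The solution has a stationary shock at the origin and is Lipschitz in the amplitude, uniformly in the viscosity $\varepsilon$. Yet two-layer ReLU minimizers omit the shock, and have the wrong sign on half of the domain, for all widths between a fixed constant and $e^{c/\varepsilon}$. A stability estimate shows that this range is optimal up to the constant in the exponent. The failure occurs with exact optimization and infinitely many samples.

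Several ingredients are classical. Salas, Abarbanel and Gottlieb [6] studied the multiple inviscid steady states for this forcing. The exponentially weak determination of a viscous shock position is known from Kreiss and Kreiss [7] and Reyna and Ward [8]. Discrete uniqueness under a cell Reynolds number condition was studied by Kellogg, Shubin and Stephens [9].

The closest negative results on least-squares training concern inviscid equations. Strong residuals penalize smoothed shocks [10], and Esteve-Yagüe, Tsai and Osher [11] give a Burgers problem whose minimizing sequences converge to a function with nonzero residual. In our problem, the residual has a unique zero, and this zero is the correct discrete solution. Lower bounds for operator networks based on moving discontinuities [12] do not apply either, because our solution is easy to approximate. What is new is a comparison within one network class: some inaccurate networks have a smaller loss than every accurate network.

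Section 2 describes the method and states the results for two-layer networks. Section 3 treats deep networks and unit viscosity, and Section 4 concludes. The proofs are in Appendix A.

## 2. FEONet for Burgers' equation

### 2.1. Model description

We consider
$$-\varepsilon u''+uu'=f(x;\omega)\quad\text{in }D=(-1,1),\qquad u(\pm1)=0. \tag{2.1}$$
Let $N$ be even, $h=2/N$ and $x_i=-1+ih$. Let $V_h\subset H_0^1(D)$ be the space of continuous piecewise linear functions, with nodal basis $\phi_1,\dots,\phi_{N-1}$. The Galerkin residual and its norm are
$$R_i(v;\omega)=\int_D(\varepsilon v'\phi_i'+vv'\phi_i-f\phi_i)\,dx,\qquad |r|_h^2=\frac1h\sum_i r_i^2 .$$
A Galerkin solution $u_h\in V_h$ satisfies $R(u_h;\omega)=0$.

A network $\alpha:\Omega\to\mathbb R^{N-1}$ gives the prediction $\widehat u_\alpha(\omega)=\sum_i\alpha_i(\omega)\phi_i$. Its population loss and relative error are
$$\mathcal L(\alpha)=\mathbb E_\omega|R(\widehat u_\alpha(\omega);\omega)|_h^2,\qquad 
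\mathcal E(\alpha)=\frac{\|\widehat u_\alpha-u_h\|_{L^2(\Omega;L^2(D))}}{\|u_h\|_{L^2(\Omega;L^2(D))}} .$$
This is the loss of [1] divided by $h$, which does not change the minimizers.

Let $\mathcal N_n$ be the class of two-layer ReLU networks with $n$ hidden neurons and an affine output layer. Since a minimum need not be attained, we call $\alpha$ a *near-minimizer* in a class if $\mathcal L(\alpha)$ is at most twice the infimum over that class. Every exact minimizer is a near-minimizer.

### 2.2. Convergence analysis and its limits

**Analytic framework.** The first result replaces the eigenvalue bounds used in [1]. It needs no smallness of the forcing and no bound on the prediction.

**Theorem 2.1.** *Suppose that $\|f(\cdot;\omega)\|_{L^1(D)}\le K_0$. There are $c,C>0$, depending only on $K_0$, such that for $\varepsilon\le c$ and $h\le c\varepsilon$ the Galerkin solution exists, is unique, and satisfies*
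$$\|v-u_h\|_{L^\infty(D)}\le e^{C/\varepsilon}|R(v;\omega)|_h\qquad\text{for all }v\in V_h .$$

Thus, for fixed $\varepsilon$ and $h$, any sequence of networks whose loss tends to zero converges to $u_h$.

From now on, $\omega$ is uniform on $\Omega=[1,2]$, and
$$f(x;\omega)=-\omega\sin\pi x,\qquad H(x)=\frac2\pi\cos^2\frac{\pi x}2,\qquad U(x;\omega)=\sqrt{2\omega H(x)} . \tag{2.2}$$
Then $f=\omega H'=UU'$, so both $U$ and $-U$ solve the inviscid equation. Point values of $f$ are linear in $\omega$, so using them as the input, as in the experiments of [1], gives no larger network class. The constants $c,C,n_0$ below are absolute.

**Approximation error.** The solution follows $U$ on the left half of $D$ and $-U$ on the right half, and it is easy to approximate.

**Proposition 2.2.** *For $\varepsilon\le c$ and $h\le c\varepsilon$,*
$$\|u_h+\operatorname{sign}(x)U\|_{L^2(D)}\le C\varepsilon^{1/4}.$$
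*Moreover, for every $n\ge1$ some $\alpha\in\mathcal N_n$ satisfies $\|\widehat u_\alpha-u_h\|_{L^\infty(\Omega\times D)}\le C/n$.*

Our main result shows that the loss does not select such a network.

**Theorem 2.3.** *Let $f$ be given by (2.2), $\varepsilon\le c$ and $h\le c\varepsilon$. Near-minimizers in $\mathcal N_n$ exist, and each of them satisfies*

1. *$\mathcal E(\alpha)\ge1.4$ if $n_0\le n\le e^{c/\varepsilon}$;*
2. *$\mathcal E(\alpha)\le e^{C/\varepsilon}n^{-2}$ for every $n\ge1$.*

The lower bound follows from a gap in the loss. Set $\Lambda_n=\min\{n^{-2},\varepsilon^{-1}n^{-4}\}$.

**Lemma 2.4.** *There is an absolute constant $\kappa>0$ such that, for $\varepsilon\le c$ and $h\le c\varepsilon$:*

*(a) for every $n\ge 1$, each $\alpha\in\mathcal N_n$ with $\mathcal L(\alpha)\le\kappa\Lambda_n$ has $\mathcal E(\alpha)\ge1.4$;*

*(b) if $n_0\le n\le e^{c/\varepsilon}$, some $\alpha\in\mathcal N_n$ with all outputs bounded by $C$ has $\mathcal L(\alpha)\le\kappa\Lambda_n/2$.*

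The mechanism is as follows. The thickness of the shock depends on $\omega$, so linear interpolation between two shock profiles leaves a large residual. A shock near the boundary, where $U$ is small, is weaker and cheaper to interpolate. Moving the shock there costs only an exponentially small residual.

**Generalization error.** More samples do not remove the failure. Let $\mathcal L^M$ be the empirical loss for $M$ i.i.d. samples. As in the analysis of [1], we consider networks with bounded outputs, here imposing the bound as a constraint.

**Corollary 2.5.** *In the setting of Theorem 2.3(1), restrict $\mathcal N_n$ to networks with $|\alpha_i(\omega)|\le C_\alpha$ for all $i$ and $\omega$, where $C_\alpha\ge C$ is fixed. With probability one, for all sufficiently large $M$, every minimizer of $\mathcal L^M$ has relative error at least $1.4$.*

## 3. Further extensions

### 3.1. Deep networks

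The next result allows any depth and any activation in the hidden layers.

**Theorem 3.1.** *Let $f$ be given by (2.2). For each $n\ge1$ there is $\varepsilon_n>0$ with the following property. Consider an architecture whose output is an unrestricted affine function of $n$ last-layer neurons. Suppose that, for some choice of parameters, an affine combination $g$ of these neurons satisfies $\|g-\sqrt\omega\|_{L^\infty(\Omega)}\le c/n$. If $\varepsilon\le\varepsilon_n$ and $h\le c\varepsilon$, then near-minimizers exist, and each has $\mathcal E(\alpha)\ge1.4$.*

The hypothesis holds for fully connected ReLU networks of any depth when $n\ge n_0$. The earlier layers pass on the positive input $\omega$, and the last one interpolates $\sqrt\omega$ with error $O(n^{-2})$. It also holds for swish, the activation used in [1], because $k^{-1}\operatorname{swish}(kt)\to\max\{t,0\}$ uniformly.

### 3.2. Unit viscosity

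The benchmark in [1] is $-v''+vv'=f$, with $f$ a random combination of a sine and a cosine. The substitution $u=\varepsilon v$ turns (2.1) into this equation and multiplies the loss by a constant. Take $f=-m\sin\pi x$, with $m$ uniform on $[\mu,2\mu]$, $\mu$ large and $h\le c/\sqrt\mu$. Theorem 2.3 then gives the width threshold $\exp(\Theta(\sqrt\mu))$. This is a statement about large amplitudes and does not contradict the reported experiments.

## 4. Conclusions

For the steady Burgers' equation on a resolved mesh, a vanishing FEONet loss implies convergence. However, no error bound for two-layer ReLU minimizers can decay algebraically in $n$ with a constant that is polynomial in $1/\varepsilon$ and $1/h$. To see this, take $h$ proportional to $\varepsilon$ and $n=\lfloor e^{c/\varepsilon}\rfloor$. By Proposition 2.2, the same choice rules out a Céa-type estimate with such a constant.

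The example uses the odd symmetry of the forcing, the unpreconditioned loss, and an affine output layer. The last is what the experiments of [1] and the analysis of [2] use, whereas the analysis of [1] applies a bounded activation to the output. Our lower bounds do not cover that variant or preconditioned losses, and Theorem 3.1 gives no rate for $\varepsilon_n$.

## Appendix A. Proof of theoretical results

Throughout, $h\le c\varepsilon$ and $\varepsilon$ is small. We write $\|\cdot\|_p$ for $L^p$ norms in $x$, and $v_j=v(x_j)$. On the cell $(x_{j-1},x_j)$, the slope of $v$ is $v_j'$ and the mean of a function is $\langle\cdot\rangle_j$.

### A.1. Flux form and stability

Define
$$G_j(v)=\langle-\varepsilon v'+v^2/2\rangle_j,\qquad \Phi_j(v)=G_j(v)-\Big\langle\int_{-1}^xf\Big\rangle_j .$$
For the forcing (2.2), the last term is $\omega\langle H\rangle_j$. Integration by parts and the Cauchy–Schwarz inequality give
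$$R_i=\Phi_{i+1}-\Phi_i,\qquad \sum_i|r_i|\le\sqrt2\,|r|_h,\qquad \Big|\Big(\int g\phi_i\Big)_i\Big|_h\le\|g\|_2 . \tag{A.1}$$
For piecewise linear $v,w$, put $z=v-w$ and $m=(v+w)/2$. Then
$$G_j(v)-G_j(w)=p_jz_{j-1}-q_jz_j, \tag{A.2}$$
where
$$p_j=\frac\varepsilon h+\frac{2m_{j-1}+m_j}6,\qquad q_j=\frac\varepsilon h-\frac{m_{j-1}+2m_j}6,\qquad p_j-q_j=\bar m_j:=\langle m\rangle_j .$$
We use (A.2) only when $\|m\|_\infty\le C$. With $c$ small, we then have $p_j,q_j\in[\varepsilon/2h,\,3\varepsilon/2h]$.

We shall also use the following *sign property*: if $z$ vanishes at both ends of an interval, the numbers (A.2) cannot all be positive or all be negative there. Indeed, if they were all positive, then $z_0=0$ would give $z_j<0$ for every $j\ge1$ by induction.

**Lemma A.1.** *Let $y\ge-1+2\varepsilon$ be a node, and let $v$ be continuous and piecewise linear on $[-1,y]$, vanishing at both ends. Put $K=\sum_i|G_{i+1}(v)-G_i(v)|$ and $V=\|v\|_\infty$. Then $\varepsilon\|v'\|_2^2\le KV$ and $V\le C(1+K)$.*

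*Proof.* Since $\int v^2v'=0$, we have $\varepsilon\|v'\|_2^2=\sum_iv_i(G_{i+1}-G_i)\le KV$.

On an initial union of cells of length between $\varepsilon$ and $2\varepsilon$, this gives $v^2\le2KV$. The mean of $G_j$ over these cells is therefore at most $\sqrt{2KV}+KV$.

At a node where $|v|=V$, one adjacent cell has $v'\le0$. On that cell, $G_j\ge\langle v^2\rangle_j/2\ge V^2/8$. Hence $V^2/8\le K+\sqrt{2KV}+KV$, which proves the claim. ∎

*Proof of Theorem 2.1.* The quantity $\sum_iv_iR_i(v)=\varepsilon\|v'\|_2^2-\int fv$ is positive for large $v$, so Brouwer's theorem gives a Galerkin solution $u_h$. Lemma A.1 and (A.1) give $\|v\|_\infty\le C(1+|R(v)|_h)$ for all $v\in V_h$. This proves the estimate when $|R(v)|_h\ge1$.

Otherwise, apply (A.2) to $z=v-u_h$. The numbers $g_j=p_jz_{j-1}-q_jz_j$ have oscillation at most $\sqrt2|R(v)|_h$. By the sign property, $|g_j|\le\sqrt2|R(v)|_h$. Thus
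$$|z_j|\le(1+Ch/\varepsilon)|z_{j-1}|+C(h/\varepsilon)|R(v)|_h .$$
Iterating from $z_0=0$ proves the estimate, and uniqueness follows. ∎

### A.2. Solutions with a prescribed shock position

Let $\vartheta=\pi h/2$, and define $U_h\in V_h$ by
$$U_h(x_i;\omega)=\sqrt{\gamma_h\omega}\,\cos\frac{\pi x_i}2,\qquad \gamma_h=\frac{6h\sin\vartheta}{\vartheta^2(1+2\cos\vartheta)}=\frac4\pi+O(h^2).$$
The identities
$$\int vv'\phi_i=\frac{(v_{i+1}-v_{i-1})(v_{i-1}+v_i+v_{i+1})}6,\qquad \int\phi_i\sin\pi x=h\frac{\sin^2\vartheta}{\vartheta^2}\sin\pi x_i$$
show that the convective term of $U_h$ equals the load exactly. Consequently,
$$R_i(U_h)=\frac{2\varepsilon}h(1-\cos\vartheta)U_h(x_i)\ge0,\qquad |R(U_h)|_h\le C\varepsilon . \tag{A.3}$$
Also, $k_h=\langle U_h^2/2-\omega H\rangle_j$ is independent of $j$. Evaluating it on the first cell gives $|k_h|\le Ch^2$.

Fix $0<\ell\le1/2$. For a node $y=x_J$ with $1-|y|\ge\ell/2$, let $w^y$ be a Galerkin solution on $(-1,y)$ that vanishes at both ends. It exists and is bounded, as above. By (A.1), $\Phi_j(w^y)$ is a constant, which we denote by $E^y$. Put $\eta=H(y)+\sqrt\varepsilon$.

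**Lemma A.2.** *For $\varepsilon\le\varepsilon_0(\ell)$, the following hold for $w=w^y$, with constants independent of $\ell$.*

1. *$0\le w\le C$, $\;w'\le C$, $\;\|w'\|_1\le C$ and $-C\varepsilon\le E^y\le0$.*
2. *$\varepsilon\|w'\|_\infty\le C\eta$, and $|w^2-U^2|\le C\sqrt\varepsilon$ on $[-1,y-2\sqrt\varepsilon]$.*
3. *$|E^y-E^{y'}|\le Ce^{-c\ell^2/\varepsilon}$ for any two such nodes $y,y'$.*
4. *If $d=w(\cdot;\tilde\omega)-w(\cdot;\omega)$ and $\tau=|\tilde\omega-\omega|$, then*
$$\|d\|_\infty+\|d'\|_1\le C\tau,\qquad \varepsilon\|d'\|_\infty\le C\sqrt\eta\,\tau .$$

*Proof.* (1) Apply (A.2) to $z=U_h-w$. By (A.3), the numbers
$$g_j=\Phi_j(U_h)-E^y=p_jz_{j-1}-q_jz_j$$
are nondecreasing, and $z\ge0$ at both ends. If $z<0$ on a maximal run of nodes $i,\dots,k$, then $g_i>0>g_{k+1}$, a contradiction. So $w\le U_h$. In particular $g_1\le0$, which gives $E^y\ge k_h-C\varepsilon$.

The function $H$ increases on $[-1,0]$, and $H\ge c\ell^2$ on $[0,y]$ if $y>0$. Hence there is $j_0$ such that $G_j(w)=\omega\langle H\rangle_j+E^y$ is nonpositive for $j\le j_0$ and positive for $j>j_0$. Applying (A.2) to the pair $(w,0)$ gives $G_j(w)=p_jw_{j-1}-q_jw_j$. Induction forward from $w_0=0$ and backward from $w_J=0$ now shows that $w\ge0$. Then $G_1(w)\le0$, so $E^y\le0$.

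Finally, $0\le w\le U_h$ gives
$$\varepsilon w_j'=\langle w^2/2-\omega H\rangle_j-E^y\le k_h-E^y\le C\varepsilon .$$
Since $\int w'=0$, it follows that $\|w'\|_1\le C$.

(2) Put $\Delta_j=-\varepsilon w_j'=\langle\omega H-w^2/2\rangle_j+E^y$. By (1),
$$\Delta_j\ge-C\varepsilon,\qquad \sum_jh|\Delta_j|\le C\varepsilon,\qquad \Delta_j\le\Delta_k+C(x_k-x_j)\quad(k\ge j).$$
If $x_j\le y-\sqrt\varepsilon$, average the last inequality over $0\le x_k-x_j\le\sqrt\varepsilon$. This gives $|\Delta_j|\le C\sqrt\varepsilon$. On such a cell $w$ varies by at most $C\sqrt\varepsilon$, so $|w^2-U^2|\le C\sqrt\varepsilon$ there. For the remaining cells, take $k=J$ and use $\Delta_J\le\omega\langle H\rangle_J$ to get $\Delta_j\le C\eta$.

(3) Let $y<y'$, $z=w^{y'}-w^y$ and $e=E^{y'}-E^y$. On $[-1,y]$ we have $q_jz_j=p_jz_{j-1}-e$, with $z_0=0$ and $m\ge0$. All $z_j$ have the sign of $-e$, and $q_j\le\varepsilon/h$. Therefore
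$$|z_j|\ge(1+h\bar m_j/\varepsilon)|z_{j-1}|+h|e|/\varepsilon .$$
Thus $|z_j|\ge|e|$ once $x_j\ge-1+\varepsilon$. By (2), $m\ge c\ell$ on $[-1+\ell/8,-1+\ell/4]$, so $|z|$ grows by a factor of at least $e^{c\ell^2/\varepsilon}$ across this interval. Since $z$ is bounded, (3) follows.

(4) Write $\tilde\omega=\lambda^2\omega$, where we may assume $\lambda\ge1$. Apply (A.2) to $z=w(\cdot;\tilde\omega)-\lambda w$, with $w=w(\cdot;\omega)$. Here $m\ge0$ and $|m'|\le C\eta/\varepsilon$. Since $G_j(\lambda w)=\lambda^2G_j(w)+(\lambda^2-\lambda)\varepsilon w_j'$, we obtain
$$p_jz_{j-1}-q_jz_j=g_j:=e-(\lambda^2-\lambda)\varepsilon w_j',\qquad z_0=z_J=0,$$
for some constant $e$.

To bound $e$, choose weights $\rho_j>0$ with $\rho_{j+1}p_{j+1}=\rho_jq_j$. Then $\sum\rho_jg_j=0$ by telescoping. The sequence $\rho_jq_j$ is nonincreasing and $w\ge0$, so summation by parts gives $\sum\rho_jq_jw_j'\ge0$. Since $w'\le C$ and the $q_j$ are comparable, it follows that $\sum\rho_j|w_j'|\le C\sum\rho_j$. Hence $|e|\le C\tau\varepsilon$, and so
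$$\sum_jh|g_j|\le C\tau\varepsilon,\qquad |g_j|\le C\tau\eta .$$

The equation for $z$ implies
$$\bar m_j|z_{j-1}|\le q_j(|z_j|-|z_{j-1}|)+|g_j|,\qquad q_j|z_j-z_{j-1}|\le\bar m_j|z_{j-1}|+|g_j| . \tag{A.4}$$
Dividing by $q_j$ and summing gives $\|z\|_\infty\le\|z'\|_1\le2\sum|g_j|/q_j\le C\tau$.

Next, let $j$ maximize $Y_j=\bar m_j|z_{j-1}|$. If $j<J$, then
$$\bar m_j|z_j|\le Y_{j+1}+|\bar m_j-\bar m_{j+1}||z_j|\le Y_j+Ch\eta\tau/\varepsilon .$$
The resulting bound also holds for $j=J$, since $z_J=0$. Multiplying the first inequality in (A.4) by $\bar m_j$ therefore gives $\bar m_jY_j\le C\eta\tau$. Hence
$$Y_j^2=|z_{j-1}|\,\bar m_jY_j\le C\eta\tau^2 .$$
The second inequality in (A.4) now yields $\varepsilon\|z'\|_\infty\le C\sqrt\eta\,\tau$. Since $d=z+(\lambda-1)w$, the proof is complete. ∎

### A.3. Networks with small loss

Given a map $\omega\mapsto v(\omega)\in V_h$, its piecewise linear interpolant at the knots $\omega_k=1+k/n$ belongs to $\mathcal N_n$. Write $v^k=v(\omega_k)$ and $d=v^{k+1}-v^k$. The equation is quadratic in $v$ and affine in $\omega$, so the residual of the interpolant at $(1-t)\omega_k+t\omega_{k+1}$ is
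$$(1-t)R(v^k;\omega_k)+tR(v^{k+1};\omega_{k+1})-t(1-t)\Big(\int dd'\phi_i\Big)_i .$$
By (A.1), the loss of the interpolant satisfies
$$\mathcal L\le2\max_k|R(v^k;\omega_k)|_h^2+2\max_k\|d\|_\infty^2\|d'\|_\infty\|d'\|_1 . \tag{A.5}$$

*Proof of Proposition 2.2.* Since $H$ is even, the odd extension of $w^0$ has $\Phi_j=E^0$ on every cell of $D$. It is therefore $u_h$. Parts (1) and (2) of Lemma A.2 give the first assertion, and part (4) shows that the interpolant of $u_h$ has error at most $C/n$. ∎

Applying (A.5) to the same interpolant gives
$$\inf_{\mathcal N_n}\mathcal L\le C\varepsilon^{-1}n^{-4}. \tag{A.6}$$

*Proof of Lemma 2.4(b).* We prove the statement for any prescribed $\kappa>0$, with $c$ and $n_0$ depending on $\kappa$.

Suppose first that $n\le\varepsilon^{-2/3}$. By (A.3) and (A.5), the interpolant of $U_h$ has loss at most $C(\varepsilon^2+n^{-4})$. The ratio of this bound to $\Lambda_n$ is at most $C(n^{-2}+\varepsilon^{1/3})$. This is below $\kappa/2$ when $n\ge n_0$ and $\varepsilon$ is small.

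Now suppose that $n>\varepsilon^{-2/3}$, so that $\Lambda_n=\varepsilon^{-1}n^{-4}$. Choose a node $y$ with $\ell/2\le1-y\le\ell$, and set
$$w_*(x)=\begin{cases}w^y(x),&x\le y,\\-w^{-y}(-x),&x\ge y.\end{cases}$$
The only nonzero component of $R(w_*)$ is at the node $y$, where it equals $e=E^{-y}-E^y$.

Let $\psi\in V_h$ be affine on $[-1,y]$ and on $[y,1]$, with $\psi(y)=1$. Put
$$v=w_*+\sigma\psi,\qquad \sigma=-\frac{(1-y^2)e}{2\varepsilon}.$$
The diffusion term of $\sigma\psi$ cancels $e$, leaving
$$R_i(v)=\int(\sigma\psi w_*+\sigma^2\psi^2/2)'\phi_i .$$
By Lemma A.2(2), (3) and (A.1), for $\varepsilon\le\varepsilon_0(\ell)$ we have
$$|R(v)|_h+\|\sigma\psi\|_{W^{1,\infty}}\le e^{-c_1\ell^2/\varepsilon}$$
with an absolute $c_1>0$. If $n\le e^{c_1\ell^2/(4\varepsilon)}$ and $\varepsilon$ is small, the right side is at most $\ell n^{-2}$.

On both parts of $w_*$ we have $\eta\le C\ell^2$ once $\varepsilon\le\ell^4$. By Lemma A.2(4), the increments of $v$ between knots satisfy
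$$\|d\|_\infty+\|d'\|_1\le C/n,\qquad \|d'\|_\infty\le C\ell/(\varepsilon n).$$
Hence (A.5) gives $\mathcal L\le C\ell\Lambda_n$, with $C$ independent of $\ell$. We choose $\ell$ so that $C\ell\le\kappa/2$. Both interpolants are bounded by an absolute constant. ∎

### A.4. A small loss excludes the shock

Write $t_-=\max\{-t,0\}$.

**Lemma A.3.** *If $a\in V_h$ and $|R(a;\omega)|_h\le1$, then $\|a\|_\infty+\varepsilon\|a'\|_2^2\le C$, and*
$$\max_j|\Phi_j(a)|\le\sqrt2|R|_h+C\sqrt\varepsilon,\qquad \big\||a|-U\big\|_2^2\le C(|R|_h+\sqrt\varepsilon). \tag{A.7}$$
*Moreover, there is an absolute $\delta\in(0,1)$ such that, for small $\varepsilon$, $\mathcal E(\alpha)\ge1.4$ whenever $a=\widehat u_\alpha(\omega)$ satisfies*
$$|R(a;\omega)|_h\le\delta\quad\text{and}\quad\min_{s=\pm1}\|(sa)_-\|_2\le\delta \tag{A.8}$$
*for all $\omega$ in a set of measure at least $1-\delta$.*

*Proof.* The first bound is Lemma A.1. By the sign property, some $G_j(a)\le0$, and hence some $\Phi_j(a)\le0$. On an initial union of cells of length between $\sqrt\varepsilon$ and $2\sqrt\varepsilon$, the mean of $\Phi_j(a)$ is at least $-C\sqrt\varepsilon$. The oscillation of $\Phi_j(a)$ is at most $\sqrt2|R|_h$, which gives the first inequality in (A.7).

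Next, $\langle a^2-U^2\rangle_j/2=\Phi_j(a)+\varepsilon a_j'$. Removing the cell averages changes the $L^1$ norm by at most $Ch(1+\|a'\|_2)\le C\sqrt\varepsilon$. Since $(|a|-U)^2\le|a^2-U^2|$, the second inequality follows.

Under (A.8), for one sign $s$ we have
$$\|a-sU\|_2\le\big\||a|-U\big\|_2+2\|(sa)_-\|_2\le C(\sqrt\delta+\varepsilon^{1/4}).$$
The functions $sU$ and $-\operatorname{sign}(x)U$ are orthogonal, and each has squared norm $4\omega/\pi$. Proposition 2.2 therefore gives $\mathcal E(\alpha)\ge\sqrt2-C(\sqrt\delta+\varepsilon^{1/4})$. This exceeds $1.4$ when $\delta$ and $\varepsilon$ are small. ∎

We fix this $\delta$. For $a,b\in V_h$, expand
$$R(a+tb;\omega+t)=r^{(0)}+tr^{(1)}+t^2r^{(2)} .$$
Then $r^{(0)}=R(a;\omega)$. By (A.1), $r^{(1)}$ and $r^{(2)}$ are the successive differences of $\langle-\varepsilon b'+ab-H\rangle_j$ and $\langle b^2/2\rangle_j$, respectively.

**Lemma A.4.** *There is $\kappa_1>0$ such that (A.8) holds whenever*
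$$\varepsilon\le\kappa_1,\qquad h\le\kappa_1\varepsilon,\qquad |r^{(0)}|_h+|r^{(1)}|_h+\sqrt\varepsilon\,|r^{(2)}|_h\le\kappa_1 .$$

*Proof.* Consider any sequence of data satisfying these conditions with $\kappa_1\to0$. It suffices to show that $\min_s\|(sa)_-\|_2\to0$. All $o(1)$ terms below are uniform in space. By Lemma A.3, $a$ is bounded. By (A.1),
$$\Psi_j:=\langle-\varepsilon b'+ab\rangle_j=\langle H\rangle_j+k+o(1),$$
where $k$ is independent of $j$.

Divide $D$ into closed windows made of whole cells, each of length between $\varepsilon$ and $3\varepsilon$. On a window $W$, let $\beta=\max_W|b|$, and let $a_W$ be the mean of $a$.

We first show that $b$ is almost constant on $W$. The mean of $\Psi_j$ on $W$ is $O(\beta)$, and its oscillation there is $o(1)$. Hence $\varepsilon|b'|\le C\beta+o(1)$ on $W$. Since $h/\varepsilon\to0$, the variation of $b$ on each cell is $o(1)(1+\beta)$. Also, $\langle b^2\rangle_j$ varies on $W$ by at most $2\sqrt{3\varepsilon}\,|r^{(2)}|_h=o(1)$, and $|b|$ attains the value $\langle b^2\rangle_j^{1/2}$ in cell $j$. By continuity of $b$,
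$$\operatorname{osc}_Wb\le2\operatorname{osc}_W|b|=o(1)(1+\beta).$$
Averaging $\Psi_j$ over $W$ now gives
$$a_W\,b(x)=H(x)+k+o(1)(1+\beta)\qquad(x\in W). \tag{A.9}$$

If $b$ has a zero in $W$, then $\beta=o(1)$, and so $H+k=o(1)$ on $W$. This applies to the first window, where $b(-1)=H(-1)=0$. Thus $k=o(1)$.

Fix $\zeta\in(0,1)$. Eventually, $b$ has no zero in any window that meets $[-1+\zeta,1-\zeta]$, because $H$ is bounded below on these windows. So $b$ has a single sign $s$ on all of them. Evaluating (A.9) at a point where $|b|=\beta$ gives $sa_W\ge-o(1)$ for each such window. By the Poincaré inequality,
$$\sum_W\|a-a_W\|_{L^2(W)}^2\le9\varepsilon^2\|a'\|_2^2\le C\varepsilon .$$
Hence $\limsup\min_s\|(sa)_-\|_2\le C\sqrt\zeta$. Since $\zeta$ is arbitrary, the claim follows. ∎

*Proof of Lemma 2.4(a).* The network is affine on each of at most $n+1$ intervals. Discard the intervals shorter than $\delta/(2n+2)$, and those on which the mean of $|R|_h^2$ exceeds $2\kappa\Lambda_n/\delta$. The discarded set has measure at most $\delta$.

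Let $\omega$ lie in a remaining interval, of length $\tau$. Put $a=\widehat u_\alpha(\omega)$, and let $b$ be the slope of the network on this interval. Equivalence of norms for quadratic polynomials, applied componentwise, gives
$$|r^{(0)}|_h+\tau|r^{(1)}|_h+\tau^2|r^{(2)}|_h\le C\sqrt{\kappa\Lambda_n/\delta}.$$
Since $\tau\ge\delta/(4n)$, the definition of $\Lambda_n$ yields
$$|r^{(0)}|_h+|r^{(1)}|_h+\sqrt\varepsilon\,|r^{(2)}|_h\le C\delta^{-5/2}\sqrt\kappa .$$
Choose $\kappa$ so that the right side is at most $\kappa_1$. Lemmas A.4 and A.3 then give $\mathcal E(\alpha)\ge1.4$. ∎

*Proof of Theorem 2.3.* The infimum of the loss is positive. Otherwise, Theorem 2.1 would give networks with arbitrarily small loss and error, contradicting Lemma 2.4(a). So near-minimizers exist. Part (1) follows from Lemma 2.4. Part (2) follows from (A.6) and Theorem 2.1, since $\|u_h\|_2\ge c$. ∎

*Proof of Corollary 2.5.* For fixed $n,h,\varepsilon$, the functions $\omega\mapsto|R(\widehat u_\alpha(\omega);\omega)|_h^2$ are uniformly bounded, continuous, and piecewise quartic with at most $n+1$ pieces. Their total variations are therefore uniformly bounded. Integration by parts and the Glivenko–Cantelli theorem give $\sup_\alpha|\mathcal L^M(\alpha)-\mathcal L(\alpha)|\to0$ almost surely. The network of Lemma 2.4(b) is admissible, so every empirical minimizer eventually has $\mathcal L\le\kappa\Lambda_n$. Lemma 2.4(a) applies. ∎

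### A.5. Deep networks

*Proof of Theorem 3.1.* We first show that, for an absolute $\kappa_2>0$ and $\varepsilon\le\varepsilon_n$,
$$\mathcal L(\alpha)\le\kappa_2n^{-2}\quad\Longrightarrow\quad\mathcal E(\alpha)\ge1.4 . \tag{A.10}$$
Put $\rho=\sqrt{2\kappa_2/\delta}\,/n$, with $\kappa_2$ small enough that $\rho\le\delta$. By Markov's inequality, $|R|_h\le\rho$ outside a set of measure $\delta/2$.

Predictions with $|R|_h\le\rho$ are uniformly bounded. Hence there is an absolute $\zeta>0$ such that they satisfy (A.8) whenever they have no zero in $I=[-1+\zeta,1-\zeta]$. By Lemma A.3, it suffices to prove that
$$S=\{\omega:\ |R|_h\le\rho\text{ and }\widehat u_\alpha(\omega)\text{ has a zero in }I\}$$
has measure at most $\delta/2$.

Suppose that this fails along a sequence of meshes and networks with $\varepsilon\to0$ and $n$ fixed. Choose $\omega_1,\dots,\omega_{n+2}\in S$ at mutual distances at least $\delta/(4n+8)$. The predictions $a_k=\widehat u_\alpha(\omega_k)$ lie in a linear space of dimension at most $n+1$. So $\sum_kc_ka_k=0$ for some unit vector $(c_k)$.

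After passing to a subsequence and relabeling, the $c_k$ and $\omega_k$ converge, $c_1$ has a nonzero limit, and $h/\varepsilon\to\theta\in[0,c]$. Let $y$ be a node within $h$ of a zero of $a_1$ in $I$. We may assume that $y\to y_*\in I$.

By Lemma A.3, the functions $\xi\mapsto a_k(y+\varepsilon\xi)$ are uniformly bounded and uniformly Lipschitz. Along a further subsequence, they converge locally uniformly to functions $V_k$ on $\mathbb R$. On bounded sets of $\xi$, the flux $G_j(a_k)$ varies by $O(\sqrt\varepsilon)$, so we may assume that it converges to a constant. By (A.7), this constant is within $\sqrt2\rho$ of $\omega_kH(y_*)$. For a small absolute $\kappa_2$, these $n+2$ constants are positive and distinct. We write them as $\mu_k^2/2$ with $\mu_k>0$.

If $\theta=0$, then $-V_k'+V_k^2/2=\mu_k^2/2$. A bounded solution is either a constant $\pm\mu_k$ or $-\mu_k\tanh(\mu_k(\xi-\xi_k)/2)$. In the latter case, $|V_k'|$ decays at $+\infty$ with exponential rate $\mu_k$.

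If $\theta>0$, then $V_k$ is piecewise linear on $\theta\mathbb Z$ and satisfies the cell averages of the same equation. Let $d_j$ be its increments, and let $T_j$ be the sum of its values at the nodes $j-1,j,j+1$. Subtracting consecutive equations gives
$$(1-\theta T_j/6)\,d_{j+1}=(1+\theta T_j/6)\,d_j .$$
Both factors are positive because $c$ is small. So $V_k$ is constant or strictly monotone, and its limits at infinity belong to $\{\pm\mu_k\}$. If it is not constant, then $|V_k|<\mu_k$, and the equation forces it to decrease. Hence $T_j\to-3\mu_k$, and $|V_k'|$ decays at $+\infty$ with exponential rate
$$\frac1\theta\log\frac{1+\theta\mu_k/2}{1-\theta\mu_k/2}.$$

In both cases, the nonzero derivatives $V_k'$ have distinct decay rates, so they are linearly independent. The function $V_1$ has a zero and is therefore not constant. This contradicts $\sum_kc_kV_k'=0$ with $c_1\ne0$, and proves (A.10).

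Finally, the architecture contains the network $v(\omega)=g(\omega)U_h(\cdot;1)=U_h(\cdot;g(\omega)^2)$. By (A.3) and (A.1),
$$|R(v(\omega);\omega)|_h\le C(\varepsilon+|g(\omega)^2-\omega|)\le C(\varepsilon+c/n).$$
Its loss is at most $\kappa_2n^{-2}/2$ when $c$ and $\varepsilon_n$ are small. So (A.10) applies to every near-minimizer. As before, (A.10) and Theorem 2.1 show that the infimum is positive, so near-minimizers exist. ∎
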